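# Average performance of OMP under dictionary mismatch at nearly linear sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—For coefficients of comparable size, the known average case guarantee for OMP with a perturbed dictionary of coherence μ stops at sparsity 1/μ, typically the square root of the dimension. We show that OMP selects all but a vanishing fraction of its atoms correctly up to sparsity o(1/(μ² log³ K)), where K is the number of atoms. The algorithm is unmodified, no restricted isometry property is assumed, and the atoms may be perturbed by a constant amount. An example shows that some wrong atoms must be allowed in this range. We also bound the disagreement between OMP and Thresholding without assuming that the two dictionaries are close.**

***Index Terms*—sparse approximation; Orthogonal Matching Pursuit; Thresholding; dictionary mismatch; average case analysis; covering numbers**

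## I. Introduction

Alternating dictionary learning algorithms such as K-SVD [1] repeatedly face the following problem. A signal $y\in\mathbb R^d$ is $S$-sparse in an unknown dictionary $\Phi$, and has to be approximated by $\ell$ atoms of the current estimate $\Psi=(\psi_1,\dots,\psi_K)$. With $P_J$ the orthogonal projection onto the span of the atoms $\psi_j$, $j\in J$, the task is

$$\min_{|J|=\ell}\|y-P_Jy\|_2.\tag{1}$$

Two inexpensive substitutes for an exhaustive search are common. Thresholding keeps the $\ell$ indices with the largest values $|\langle\psi_k,y\rangle|$. Orthogonal Matching Pursuit (OMP) [2] starts from $J=\emptyset$ and, $\ell$ times,

$$\text{selects}\quad k\in\arg\max_{j\notin J}|\langle\psi_j,y-P_Jy\rangle|\quad\text{and sets}\quad J\leftarrow J\cup\{k\}.$$

Pali, Ruetz and Schnass [3, Theorem 1] gave recovery conditions for both algorithms when $\Psi\ne\Phi$ and the support and signs are random. A refinement of the perturbation term appears in [4]. For coefficients of equal size and coherence $\mu$, the condition of [3] for Thresholding allows $S$ of order $1/(\mu^2\log K)$. The condition for OMP requires $\mu S<1/4$, which is the order of the worst case bound [5]. The results without mismatch in [6], [7] also need decaying coefficients to pass $S\approx\sqrt d$ in redundant dictionaries.

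The difficulty is that the sets visited by OMP depend on the signal. Exact recovery at sparsity $1/(\mu^2\log K)$ is stated in [8], without mismatch and under an average coherence condition. However, the proof there applies an estimate for a fixed vector to vectors that depend on the random support, and we do not rely on it.

Nearly linear sparsity is known for random matrices [9] and under the restricted isometry property (RIP) [10], [11]. Closest to our conclusion are [12], [13], which bound the fraction of wrong atoms under the RIP. Incoherence does not imply the RIP at these sparsity levels, since $2\sqrt d$ spikes and sines can be linearly dependent. For incoherent dictionaries, Tropp [14] showed that all *exact* sparse representations of a generic signal share many atoms. His rank argument does not cover the approximations produced by OMP.

**Contribution:** We extend the OMP guarantee of [3] for coefficients of comparable size from $S\lesssim1/\mu$ to $S\ll1/(\mu^2\log^3K)$. The price is a vanishing fraction of wrong atoms, and we show that error-free selection is impossible in this generality. We also compare the selections of OMP and Thresholding directly. Both results rest on a covering bound for the spans of all small sets of atoms, however badly conditioned. Its proof uses Maurey's empirical method [15], as applied in [16], and an encoding in the spirit of Kleitman and Winston [17].

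## II. Notation and setting

Both $\Phi$ and $\Psi$ consist of $K\ge3$ unit vectors in $\mathbb R^d$. We write $\|\cdot\|$ for Euclidean and operator norms, and set

$$\mu(\Psi)=\max_{j\ne k}|\langle\psi_j,\psi_k\rangle|,\qquad B=\max\{\|\Psi\|^2,\|\Phi\|^2\},\qquad H=\Psi^\top\Psi-\mathbb I.$$

We abbreviate $\mu=\mu(\Psi)$ and $L=\log K$. As in analyses of Thresholding such as [18], the mismatch is measured by

$$\alpha=\min_k|\langle\psi_k,\phi_k\rangle|\qquad\text{and}\qquad\bar\mu=\max_{j\ne k}|\langle\psi_j,\phi_k\rangle|.$$

The parameter $\nu=\max_{j,k}|\langle\psi_j,\phi_k-\psi_k\rangle|$ of [3] satisfies $\bar\mu\le\mu+\nu$ and $\alpha\ge1-\nu$.

For an index set $A$, let $\Psi_A$ be the corresponding submatrix, $V_A$ its range, and $Q_A=\mathbb I-P_A$. For $v\in\mathbb R^K$, the vector $v_A$ agrees with $v$ on $A$ and vanishes elsewhere. The ordered moduli of the entries of $v$ are $v_1^*\ge v_2^*\ge\cdots$. The entrywise product is $\odot$, and $C$ denotes absolute constants that may change between occurrences.

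**Definition 1** (Signal model, [3])**.** *Fix $c_1\ge\dots\ge c_S>0$ and let*

$$y=\Phi x+\eta=\sum_{i\in I}\phi_i\sigma_ic_{p(i)}+\eta.\tag{2}$$

*Here $I$ is uniformly distributed among the index sets of size $S$, and $p:I\to\{1,\dots,S\}$ is a bijection. The $\sigma_i$ are Rademacher signs independent of $(I,p)$. The noise satisfies $\mathbb Ee^{\langle v,\eta\rangle}\le e^{\rho^2\|v\|^2/2}$ for all $v$.*

We put $b=\Psi^\top y$ and fix $n\ge2$. A sub-Gaussian variable with parameter $\rho$ exceeds $\rho\sqrt{2t}$ in modulus with probability at most $2e^{-t}$, and $\sum a_i\sigma_i$ has parameter $\|a\|$. We need three further facts.

**(F1)** [19, Theorem 3.1] If a dictionary $X$ of $K$ atoms satisfies

$$\mu(X)\le\frac1{4nL}\qquad\text{and}\qquad\|X\|^2\le\frac K{16ne^2SL},\tag{3}$$

then $\|X_I\|^2\le3/2$ except with probability $216K^{1-n}$.

**(F2)** For $a\in[0,1]^K$ we have $\sum_{k\in I}a_k\le2\frac SK\sum_ka_k+t$ except with probability $e^{-t}$. This is Chernoff's bound, which holds for sampling without replacement by [20, Theorem 4].

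**(F3)** [21] For a fixed matrix $G$ we have $\|G\sigma\|\le\|G\|_F+\sqrt{2t}\,\|G\|$ except with probability $e^{-t}$.

## III. Main results

The first part of the theorem concerns the generating support. The second concerns the atoms preferred by Thresholding, and makes no assumption on $\alpha$ or $\bar\mu$.

**Theorem 1.** *Let $y$ follow (2), let $\ell\le S$ and $\gamma\in(0,1)$, and suppose that*

$$\max\Big\{\mu\sqrt{\ell\log^3K},\ \frac{SB}K,\ \frac{n\log^2K}\ell\Big\}\le\beta\le\frac1{100}.\tag{4}$$

*Let $J$ be the set selected by $\ell$ iterations of OMP using $\Psi$, with ties broken arbitrarily. Each of the following statements holds except with probability $440K^{1-n}$.*

**Recovery:** *Assume that $\alpha>0$, that $\Phi$ and $\Psi$ satisfy (3), and that*

$$(\bar\mu\|c\|+\rho)\sqrt{2n\log K}\le\sqrt\beta\,c_\ell.\tag{5}$$

*Then all but at most*

$$\frac{C\kappa^2\beta^{1/3}}{1-\gamma}\,\ell\tag{6}$$

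*indices $k\in J$ lie in $I$ and satisfy $|x_k|\ge\gamma\alpha c_\ell$. Here $\kappa=\bar c/(\alpha c_\ell)$, and $\bar c\le c_1$ is the root mean square of $c_1,\dots,c_{\lceil\beta\ell\rceil}$.*

**Comparison:** *Assume that $\rho\sqrt{2n\log K}\le\sqrt\beta\,c_1$. Then the number of $k\in J$ with $|b_k|<\gamma b_\ell^*$ is at most (6), now with $\kappa=(B^{3/2}c_1+b_1^*)/b_\ell^*$.*

A union bound over all $s$-element sets of atoms costs up to $e^{s\log K}$, which is too much for our purpose. The following deterministic result lowers this cost to $e^{C\beta s}$.

**Proposition 2.** *Let $1\le s\le K$ and $\max\{\mu\sqrt{sL^3},L^2/s\}\le\beta\le1/50$. There are a set $\mathcal N$ of vectors of norm at most $21$ and a family $\mathcal F$ of index sets of size at most $7s$, both of cardinality at most $e^{C\beta s}$, with the following property. Whenever $|A|\le s$, every $w\in V_A$ with $\|w\|\le1$ can be written as $w=\hat w+\Psi z$, where for some $F\in\mathcal F$*

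$$\hat w\in\operatorname{conv}\mathcal N,\qquad\operatorname{supp}z\subseteq A\cup F,\qquad\|z\|\le22,\qquad\|Hz\|_\infty\le\sqrt{\beta/s}.$$

We first deduce the theorem.

*Proof of Theorem 1.* Let $h=\lceil\beta\ell\rceil$, so that $nL^2\le h\le2\beta\ell$. We treat both statements together by setting

$$\begin{aligned}u_k&=\langle\psi_k,\phi_k\rangle x_k,&M&=\bar c&&\text{(recovery)},\\u_k&=b_k,&M&=B^{3/2}c_1+b_1^*&&\text{(comparison)}.\end{aligned}$$

In both cases $M/u_\ell^*\le\kappa$ and

$$\sum_{j\le m}(u_j^*)^2\le mM^2\qquad\text{for all }m\ge h.\tag{7}$$

It suffices to bound the number of $k\in J$ with $|u_k|<\gamma u_\ell^*$.

*Step 1: Concentration.* Apply Proposition 2 with $s=2\ell$ and with $2\beta$ in place of $\beta$. Let $\mathcal W\subset[0,1]^K$ consist of the indicator vectors of the sets in $\mathcal F$ and, for each $\hat w\in\mathcal N$, the vector with entries

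$$\omega_k=\min\{1,\sqrt s\,|\langle\psi_k,\hat w\rangle|\}.\tag{8}$$

This family is deterministic and has at most $e^{Ch}$ members, each with $\|\omega\|^2\le CsB$. Put $\Gamma=1+\|\Psi_{\operatorname{supp}u}\|$. We claim that, with the stated probability, for all $\hat w\in\mathcal N$ and $\omega\in\mathcal W$,

$$\|b-u\|_\infty\le\sqrt\beta M,\qquad|\langle\hat w,y\rangle|\le CM\sqrt h,\qquad\Gamma\|\omega\odot u\|\le CM\sqrt h.\tag{9}$$

In the union bounds over $\mathcal N$ and $\mathcal W$ we take $t$ to be a sufficiently large constant multiple of $h$. Their total failure probability is then at most $e^{-h}\le K^{-n}$. Estimates involving the signs are conditional on $(I,p)$.

Consider the recovery case. By (F1) we may assume $\|\Phi_I\|^2,\|\Psi_I\|^2\le3/2$, so $\Gamma\le3$. Since

$$b_k-u_k=\sum_{j\in I\setminus\{k\}}\langle\psi_k,\phi_j\rangle x_j+\langle\psi_k,\eta\rangle,$$

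condition (5) gives the first bound in (9) except with probability $4K^{1-n}$.

The $h$ largest coefficients contribute at most $\|\Phi_I^\top\hat w\|\sqrt h\,\bar c\le C\bar c\sqrt h$ to $|\langle\hat w,y\rangle|$. The sum over the other coefficients is sub-Gaussian with parameter at most $c_h\|\Phi_I^\top\hat w\|\le C\bar c$, and the noise term has parameter at most $21\rho\le C\bar c$. This gives the second bound.

Finally, (F2) and $SB/K\le\beta$ yield $\sum_{k\in I}\omega_k^2\le Ch$. Hence

$$\|\omega\odot u\|^2\le h\bar c^2+c_h^2\sum_{k\in I}\omega_k^2\le Ch\bar c^2.$$

Now consider the comparison case. The first bound is trivial. The second holds because the signal and noise parts of $\langle\hat w,y\rangle$ have parameters at most $21\sqrt B\,c_1$ and $21\rho$.

For the third, let $W=\operatorname{diag}(\omega)\Psi^\top$, so that $\|W\|^2\le B$ and $\|W\|_F^2\le CsB$. The numbers $\|W\phi_j\|^2/B$ lie in $[0,1]$ and sum to at most $CsB$. Thus (F2) gives $\|W\Phi_I\|_F^2\le CBh$, and (F3) gives $\|W\Phi x\|\le CBc_1\sqrt h$. Except with probability $2K^{1-n}$ we also have $\|\Psi^\top\eta\|_\infty\le\sqrt\beta c_1$, and therefore $\|W\eta\|\le Cc_1\sqrt{Bh}$. As $\omega\odot u=Wy$ and $\Gamma\le2\sqrt B$, the claim follows.

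In either case the failure probabilities sum to less than $440K^{1-n}$. The rest of the proof is deterministic.

*Step 2: Control of all projections.* Let $|A|\le2\ell$, and decompose a unit vector $w\in V_A$ as in Proposition 2. With $g=\Psi^\top\hat w$ we have

$$\langle w,y-\Psi u_A\rangle=\langle\hat w,y\rangle-\langle g,u_A\rangle+\langle z,b-u\rangle+\langle z,u_{F\setminus A}\rangle-\langle Hz,u_A\rangle.$$

We show that each term has modulus at most $CM\sqrt h$. The first two are linear in $\hat w$, so for them we may assume $\hat w\in\mathcal N$. The first is then covered by (9). For the second, the weights (8) satisfy $|g_k|\le\omega_k(|g_k|+s^{-1/2})$, so Cauchy–Schwarz gives

$$|\langle g,u_A\rangle|\le\|\omega\odot u\|\big(\|g_{\operatorname{supp}u}\|+1\big)\le21\,\Gamma\|\omega\odot u\|.$$

The third is at most $\|z\|_1\sqrt\beta M$, where $\|z\|_1\le22\sqrt{8s}$. The fourth is at most $22\|u_F\|$, which is covered by (9). The fifth is at most $\sqrt{\beta/\ell}\,\|u_A\|_1\le2M\sqrt{\beta\ell}$ by (7).

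Taking the supremum over $w$, and using (9) once more, we obtain with $\Delta=CM\sqrt h$ that

$$\|P_Ay-\Psi u_A\|\le\Delta\quad\text{and}\quad\|(b-u)_A\|\le\Delta\qquad\text{for all }|A|\le2\ell.\tag{10}$$

Moreover,

$$\|\Psi u_A\|^2-\|u_A\|^2=\langle\Psi u_A,\Psi u_A-P_Ay\rangle+\langle u_A,b-u\rangle.$$

The right side has modulus at most $\Delta(\|\Psi u_A\|+\|u_A\|)$. Consequently

$$\big|\|\Psi u_A\|-\|u_A\|\big|\le\Delta\qquad\text{and}\qquad\big|\|P_Ay\|-\|u_A\|\big|\le2\Delta.\tag{11}$$

*Step 3: Counting wrong atoms.* As in the RIP analyses [11], [12], we compare the energy that OMP must gain with the energy that its atoms can capture. Let $\lambda_j$ be the maximal absolute inner product in iteration $j$. This iteration lowers the squared norm of the residual by at least $\lambda_j^2$, so

$$\Big(\sum_{j\le\ell}\lambda_j^2\Big)^{1/2}\le\|P_Jy\|\le\|u_J\|+2\Delta.\tag{12}$$

Set $m=\lceil\beta^{1/3}\ell\rceil\in[h,\ell]$. Let $A$ be the set selected before iteration $j$, and let $D$ index the $m$ largest values $|u_k|$ outside $A$. If $\|u_D\|\ge4\Delta$, then (10) and (11) give

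$$\begin{aligned}\lambda_j\sqrt m\,\|u_D\|&\ge\langle\Psi u_D,y-P_Ay\rangle=\langle\Psi u_D,P_{A\cup D}y-P_Ay\rangle\\&\ge\|\Psi u_D\|\big(\|\Psi u_D\|-2\Delta\big)\ge\|u_D\|\big(\|u_D\|-4\Delta\big).\end{aligned}$$

Since $\|u_D\|\ge\sqrt m\,u^*_{j+m-1}$, it follows that

$$u^*_{j+m-1}\le\lambda_j+4\Delta/\sqrt m.$$

This inequality also holds, trivially, if $\|u_D\|<4\Delta$.

Put $U^2=\sum_{j\le\ell}(u_j^*)^2$ and $X^2=\sum_{j\le\ell}(u^*_{j+m-1})^2$. The triangle inequality and (12) give $X\le\|u_J\|+6\Delta\sqrt{\ell/m}$. Both $X$ and $\|u_J\|$ are at most $U$. By (7) we have $U\le\sqrt\ell M$ and $X^2\ge U^2-mM^2$. Therefore

$$U^2-\|u_J\|^2\le mM^2+12U\Delta\sqrt{\ell/m}\le C\beta^{1/3}\ell M^2.$$

If exactly $N$ indices $k\in J$ satisfy $|u_k|<\gamma u_\ell^*$, then $\|u_J\|^2\le U^2-N(1-\gamma^2)(u_\ell^*)^2$. Together with $M/u_\ell^*\le\kappa$, this proves (6). □

It remains to prove Proposition 2. For the rest of this section, $s$ and $\beta$ are as in that proposition. We set $\tau=\beta/L^2$, so that

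$$\tau s\ge1\qquad\text{and}\qquad\mu^2sL\le\beta\tau\le\tau.\tag{13}$$

For an index set $F$, let $\Omega_F=\{j:\|P_F\psi_j\|^2\le\tau\}$. The first lemma is a quantitative relative of the rank bound in [14, Lemma 8].

**Lemma 3.** *Let $|F|\le m$, and let $N_F\subseteq V_F$ be spanned by the left singular vectors of $\Psi_F$ with singular values in $(0,1/\sqrt2)$. Then $\dim N_F\le4\mu^2m^2$. Every $v\in V_F$ equals $g+\Psi a$ with $g\in N_F$, $\|g\|\le\|v\|$, $\operatorname{supp}a\subseteq F$ and $\|a\|\le\sqrt2\|v\|$. If $E\cap F=\emptyset$ and $|E|\le m$, then $\|P_F\Psi_E\|_F^2\le8\mu^2m^2$.*

*Proof.* Let $r=\dim N_F$. The principal submatrix $H_{FF}$ has at least $r$ eigenvalues below $-1/2$, so $r/4\le\|H_{FF}\|_F^2\le\mu^2m^2$. The decomposition of $v$ follows from the singular value decomposition.

Let $\Pi$ be the projection onto $N_F$. Then $P_F\preceq2\Psi_F\Psi_F^\top+\Pi$. The quantity $\|\Pi\Psi_E\|_F^2$ is at most the sum of the $r$ largest eigenvalues of $\Psi_E\Psi_E^\top$, and hence at most $r+\sqrt r\|H_{EE}\|_F\le6\mu^2m^2$. Adding $2\|\Psi_F^\top\Psi_E\|_F^2\le2\mu^2m^2$ proves the last claim. □

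The second lemma is a standard instance of Maurey's method.

**Lemma 4.** *For $R>0$ and $m\in\mathbb N$, the vectors $z$ supported in $\Omega_F$ with $\|z\|_1\le R$ can be divided into at most $(2K+1)^m$ classes such that every difference $v$ of two members of a class satisfies*

$$\|Hv\|_\infty\le5\mu R\sqrt{L/m}\qquad\text{and}\qquad\|P_F\Psi v\|\le4R\sqrt{\tau/m}.$$

*Proof.* Let a random vector equal $R\operatorname{sign}(z_j)e_j$ with probability $|z_j|/R$, and zero with the remaining probability. Let $\tilde z$ be the average of $m$ independent copies. By Hoeffding's inequality and a union bound,

$$\|H(\tilde z-z)\|_\infty\le\mu R\sqrt{2\log(4K)/m}\le\mu R\sqrt{5L/m}$$

with probability at least $1/2$. Since $\mathbb E\|P_F\Psi(\tilde z-z)\|^2\le R^2\tau/m$, we have $\|P_F\Psi(\tilde z-z)\|\le2R\sqrt{\tau/m}$ with probability at least $3/4$. Classify $z$ by one realisation $\tilde z$ with both properties. There are at most $(2K+1)^m$ possible realisations. □

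Repeated use of this lemma shows that there are few essentially different sparse vectors close to the kernel of $Q_F\Psi$. For $1\le k\le s$, let $\Sigma(F,k)$ be the set of vectors $z$ supported in $\Omega_F$ with

$$\|Q_F\Psi z\|\le1,\qquad\|z\|_1\le18K^3,\qquad\sum_{j>k}z_j^*\le9\sqrt k.$$

**Lemma 5.** *The set $\Sigma(F,k)$ can be divided into at most $e^{C(L^2+\beta k)}$ classes such that every difference $v$ of two members of a class satisfies $\|v\|\le3$ and $\|\Psi v\|\le3$.*

*Proof.* Consider a subset of Euclidean diameter at most $r$, where $r\ge6$. Differences of its members have $\ell_1$-norm at most $\sqrt{2k}\,r+18\sqrt k\le R:=5\sqrt k\,r$. Subtract a fixed member and apply Lemma 4. For a difference $v$ within one of the resulting classes, we use

$$\|v\|^2=\|Q_F\Psi v\|^2+\|P_F\Psi v\|^2-\langle v,Hv\rangle\tag{14}$$

together with $\|Q_F\Psi v\|\le2$, $\|v\|_1\le R$ and (13). This gives

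$$\max\{\|v\|^2,\|\Psi v\|^2\}\le4+25r^2\Big(\frac{16\tau k}m+5\sqrt{\frac{\tau k}m}\Big).$$

For $m=\lceil C\tau k\rceil$ with $C$ large enough, the right side is at most $4+r^2/8\le r^2/4$. So dividing into $(2K+1)^m$ parts halves the diameter bound.

Start from the smallest $r=3\cdot2^i\ge36K^3$ and perform $i\le CL$ rounds, the last with $r=6$. The number of classes is at most $e^{CL^2m}\le e^{C(L^2+\beta k)}$. □

*Proof of Proposition 2.* For each $(F,k)$, fix a partition as in Lemma 5, number its classes, and choose a representative of each class. Given $A$, we construct a set $F$ with a short description such that the atoms in $A\setminus F$ are not too badly conditioned modulo $V_F$.

*Step 1: Construction.* Start with $F=E=\emptyset$. Apply the first available rule below, and repeat until neither is available.

(a) If some $j\notin F\cup E$ lies outside $\Omega_F$, take the smallest such $j$. Add it to $F$ if $j\in A$, and to $E$ otherwise.

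(b) If there is a vector $z\ne0$ supported in $A\setminus F$ with $9s^2\|Q_F\Psi z\|\le\|z\|_\infty$, enlarge $F$ as described next.

The set $E$ never meets $A$, so $A\setminus F\subseteq\Omega_F$ whenever (a) is unavailable. In rule (b), choose $k\le s$ maximising $k^2z_k^*$, and rescale $z$ so that $z_k^*=9/\sqrt k$. Then $z_j^*\le9k^{3/2}j^{-2}$ for all $j$. In particular $\|z\|_\infty\le9s^2$, and summing over $j$ shows that $z\in\Sigma(F,k)$.

Record $k$ and the number of the class of $z$. With $\hat z$ the representative of this class, add $D\setminus E$ to $F$, where

$$D=\{j:|\hat z_j|\ge9/(2\sqrt k)\}.$$

The tail bound for $\hat z$ gives $|D|\le3k$. Each of the $k$ largest entries of $z$ with index outside $D$ contributes at least $81/(4k)$ to $\|z-\hat z\|^2\le9$. Hence at least $k/2$ new elements of $A$ enter $F$.

Every step enlarges $F\cup E$, so the construction terminates. The sets $F$ and $E$ remain disjoint. The recorded values of $k$ sum to at most $2s$, and $|F|\le6s$. At termination we have $A\setminus F\subseteq\Omega_F$ and

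$$\|z\|_\infty\le9s^2\|Q_F\Psi z\|\qquad\text{whenever }\operatorname{supp}z\subseteq A\setminus F.\tag{15}$$

*Step 2: Counting.* The final set $E$ and the list of records determine $F$ without knowledge of $A$. Indeed, the construction can be replayed. An index examined in (a) enters $F$ exactly when it is absent from the final $E$. When (a) is unavailable, we use the next record, or stop if none is left.

Every $j\in E$ satisfies $\|P_F\psi_j\|^2>\tau$ for the final $F$. By Lemma 3 and (13), any $E'\subseteq E$ with $|E'|\le6s$ obeys

$$|E'|\le288\mu^2s^2/\tau\le288\beta s/L<6s.$$

Thus $|E|\le288\beta s/L$, which leaves at most $e^{C\beta s}$ possibilities for $E$.

Next, the rescaled vector in rule (b) has $\|z\|\ge9$, and so $\|z\|_1\le2\sqrt k\|z\|$. Identity (14) yields

$$\|z\|^2\le1+(\tau+\mu)\|z\|_1^2\le\big(\tfrac1{81}+4k(\tau+\mu)\big)\|z\|^2.$$

Since $\mu k\le\sqrt{\tau k}$ by (13), this forces $\tau k\ge1/100$. There are therefore at most $200\beta s/L^2$ records, and at most $e^{C\beta s}$ possible lists of values $k$. Given $E$ and such a list, Lemma 5 allows at most

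$$\exp\Big(C\sum(L^2+\beta k)\Big)\le e^{C\beta s}$$

lists of class numbers. Altogether, at most $e^{C\beta s}$ sets $F$ occur.

*Step 3: Decomposition.* For each pair $(A,w)$ with $|A|\le s$, $w\in V_A$ and $\|w\|\le1$, fix the set $F$ from one run of the construction. Also fix a representation

$$w=\Psi\zeta+v,\qquad\operatorname{supp}\zeta\subseteq A\setminus F,\qquad v\in V_F.$$

Then $\|Q_F\Psi\zeta\|\le1$, so (15) shows that $\zeta\in\Sigma(F,s)$. Group the pairs according to $F$ and the class of $\zeta$. This gives at most $e^{C\beta s}$ groups.

In each group, fix one pair $(A',w')$ with representation $w'=\Psi\zeta'+v'$. Every member of the group satisfies $\|\zeta-\zeta'\|\le3$ and

$$\|v-v'\|\le\|w-w'\|+\|\Psi(\zeta-\zeta')\|\le5.$$

Write $v-v'=g+\Psi a$ as in Lemma 3, and put $\xi=\zeta-\zeta'+a$. Then

$$w=w'+g+\Psi\xi,\qquad g\in N_F,\quad\|g\|\le5,\quad\|\xi\|\le11,\quad\|\xi\|_1\le11\sqrt{8s}.$$

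Subdivide the group by applying Lemma 4 to the vectors $\xi$, with the empty set in place of $F$ and with $m=\lceil C\tau s\rceil$. By (13), this creates at most $e^{C\beta s}$ subgroups, and for $C$ large enough the vectors $H\xi$ within a subgroup differ by at most $\sqrt{\beta/s}$ in every entry.

Fix a pair $(A'',w'')$ in each subgroup, with associated vectors $g''$ and $\xi''$. Every member of the subgroup satisfies

$$w=\hat w+\Psi z,\qquad\hat w=w''+g-g'',\qquad z=\xi-\xi''.$$

The vector $z$ obeys the required norm bounds. Since $\zeta'$ cancels, it is supported in $A\cup A''\cup F$. We let $\mathcal F$ consist of the sets $A''\cup F$.

Finally, $\dim N_F\le144\mu^2s^2\le C\beta s$. The unit ball of $N_F$ has a $1/2$-net $\mathcal M_F$ with at most $5^{\dim N_F}$ points, and the convex hull of this net contains the ball of radius $1/2$. As $\|g-g''\|\le10$, we get $\hat w\in\operatorname{conv}(w''+20\mathcal M_F)$. The union of the sets $w''+20\mathcal M_F$ over all subgroups is the required $\mathcal N$. □

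## IV. Comparison of OMP and Thresholding

To see what Theorem 1 gains, take $\ell=S$, fix $n$ and $\gamma$, and suppose that $c_1/c_S$ is bounded and $\alpha\ge1/2$. Suppose also that $\mu$, $\bar\mu$ and $\mu(\Phi)$ are $O(d^{-1/2})$, and that $B=O(K/d)$. We can then choose $\beta$ of order

$$\sqrt{\frac{S\log^3K}d}+\frac{\log^2K}S+\frac{\rho^2\log K}{c_S^2}.$$

Hence $S$ iterations of OMP recover a fraction $1-o(1)$ of the support whenever

$$\log^2K\ll S\ll\frac d{\log^3K}\qquad\text{and}\qquad\rho\sqrt{\log K}\ll c_S.$$

For coherence of order $d^{-1/2}$, the ranges compare as follows.

| Guarantee | Sparsity | Wrong atoms |
|---|---|---|
| OMP [3] | $S\lesssim\sqrt d$ | none |
| OMP, Theorem 1 | $S\ll d/\log^3K$ | $o(S)$ |
| Thresholding [3] | $S\lesssim d/\log K$ | none |

Theorem 1 also allows perturbations of constant size. The experiments in [3] move each atom of the Dirac–DCT dictionary by a distance $\varepsilon\le1$ in an independent random direction. There $\alpha\ge1/2$, and standard concentration bounds give $\mu,\bar\mu=O(\sqrt{\log d/d})$ and $B=O(1)$ with high probability. The resulting range is $S\ll d/\log^4d$. Note also that (5) does not contain the factor $1+2\ell\mu$, which multiplies the noise and mismatch terms in the OMP condition of [3].

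The exceptional atoms in Theorem 1 cannot be removed, however small the mismatch.

**Proposition 6.** *Let $f=d^{-1/2}(1,\dots,1)^\top$ and $\Psi=(e_1,\dots,e_d,f)$, so that $\mu=d^{-1/2}$. Let $S$ be odd with $6/\mu<S\le d$, and let $0<t\le1/S$. Set $\phi_j=(e_j+tf)/\|e_j+tf\|$ for $j\le d$ and $\phi_{d+1}=f$. For noiseless signals with equal coefficient sizes, OMP selects a wrong atom within $S$ iterations with probability at least $1-S/K-2e^{-S/18}$.*

*Proof.* By Hoeffding's inequality, with the stated probability we have $d+1\notin I$ and each sign occurs at least $S/3$ times. Since $S$ is odd, we may assume by symmetry that $\sum_{i\in I}\sigma_i>0$. Up to a common factor, the entries of $y$ are $\sigma_j+a$ on $I$ and $a$ elsewhere, where $a=td^{-1/2}\sum_{i\in I}\sigma_i\in(0,d^{-1/2}]$.

Unless it selects $f$ earlier, OMP first removes all entries equal to $1+a$. This takes fewer than $S$ iterations. The residual $r$ then has $\|r\|_\infty<1$, while

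$$|\langle f,r\rangle|\ge\frac{S/3-ad}{\sqrt d}>1.$$

So the next atom selected is $f$. □

In this example $\bar\mu,\mu(\Phi)\le2\mu$ and $B\le3$. For $6\sqrt d<S\ll d/\log^3d$, OMP therefore makes, with probability tending to one, at least one mistake but only $o(S)$ mistakes.

## V. Dictionary learning using OMP and Thresholding

The authors of [3] recommend Thresholding for dictionary learning on the basis of sufficient conditions and simulations. Estimate (11) holds for all supports at once, so it also limits what any other method can gain in problem (1).

**Corollary 7.** *Under the assumptions of the comparison part of Theorem 1, and with the same probability, the set $T$ selected by $\ell$-Thresholding satisfies*

$$\|P_Ty\|\ge\big(1-C\kappa\sqrt\beta\big)\max_{|A|=\ell}\|P_Ay\|.$$

*Moreover, both parts of Theorem 1 remain true if $J$ is replaced by any minimiser of (1).*

*Proof.* For $u=b$ we have $U=\|b_T\|\ge\sqrt\ell\,b_\ell^*$, so $\Delta\le C\kappa\sqrt\beta\,U$. By (11), $\|P_Ty\|\ge U-2\Delta$ and $\|P_Ay\|\le U+2\Delta$ for all $|A|=\ell$. This proves the first claim. A minimiser of (1) captures at least as much energy as OMP, so it also satisfies (12). The remainder of Step 3 then applies unchanged. □

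Thus, if $\beta$ is small, $B$ is bounded, and the $\ell$ largest inner products are of order $c_1$, even an exhaustive search captures little more energy than Thresholding. This does not require $\Psi$ to be close to $\Phi$.

## VI. Discussion

For coefficients of comparable size, $1/\mu$ is the order up to which OMP can be guaranteed to make no mistake. Recovery of almost the whole support persists up to $1/\mu^2$, apart from logarithmic factors, also under noise and dictionary mismatch.

The bound (6) weakens as the dynamic range grows, so the error-free guarantee of [3] remains preferable for rapidly decaying coefficients. We have not optimised the constants, and we do not claim that the exponent $1/3$ or the power of the logarithm is sharp. Our results concern a single sparse approximation step and do not by themselves prove convergence of a learning algorithm.
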